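# Adaptive Momentum Parameters Give Polyak's Heavy-ball Method Nesterov's Rate, up to the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak's heavy-ball (HB) method is often described as accelerated, but beyond quadratics the theory has been largely negative. No constant parameters accelerate it on all smooth strongly convex functions, even in the plane. The best known rate on smooth convex functions is $O(t^{-3/2})$, obtained with predetermined random parameters. We prove that HB attains Nesterov's exponent when its two scalar parameters are chosen by a randomized line search. From a random initial pair of points, on every smooth convex function on $\mathbb R^d$, the last iterate has error $\tilde O(d/t^2)$ for all $t$ with high probability. On strongly convex functions with condition number $\kappa$, it converges linearly with factor $1-\Omega(1/\sqrt{(d+\log\kappa)\kappa})$. Each step uses one gradient and logarithmically many function values. There are no restarts, look-ahead gradients or added noise vectors. The proof combines a Lyapunov identity with a volume argument, which bounds the accumulated error of the momentum updates by the dimension instead of the number of iterations. We also show that, without a bound on the dimension, adaptive parameters can do no better than predetermined random ones.

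## 1 Introduction

The heavy-ball method (Polyak, 1964) adds a multiple of the previous displacement to a gradient step. On strongly convex quadratics, this reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. Nesterov's accelerated gradient (NAG) method obtains the same gain on all smooth strongly convex functions, and the rate $O(1/t^2)$ on smooth convex ones (Nesterov, 1983). It does so by changing the point at which the gradient is evaluated. Whether Polyak's own iteration can do as well depends on how its parameters are chosen.

Tao et al. (2021) studied this choice for the convergence of the last iterate, which they call *individual convergence*. For nonsmooth convex problems they obtained the rate $O(1/\sqrt t)$ with momentum $t/(t+2)$, a logarithmic gain over the usual subgradient method. They also observed that the known HB rates for smooth problems fall short of NAG. Later work has clarified this gap without closing it.

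- **Constant parameters** do not accelerate HB on smooth strongly convex functions. The counterexamples need only two variables (Goujaud et al., 2025), or even one (Fotopoulos et al., 2026).
- **Predetermined deterministic schedules**, with nonnegative step sizes and momenta in $[0,1)$, cannot guarantee $O(1/t^2)$ (Ma and Zhang, 2026).
- **Predetermined random schedules** attain $O(t^{-3/2})$ (He and Zhang, 2026). To our knowledge this is the best exponent known for HB on smooth convex functions, even if a factor polynomial in the dimension is allowed.

These results leave open what is possible when the parameters respond to the objective. We show that Nesterov's exponent is then attainable.

- On smooth convex functions, HB with a randomized line search has individual convergence rate $O(d\log^4t/t^2)$ (Theorem 5). Neither the horizon nor the optimal value is needed.
- On smooth strongly convex functions, it reaches accuracy $\epsilon$ in $\tilde O(\sqrt{d\kappa}\,\log(1/\epsilon))$ iterations (Theorem 6). In fixed dimension, where the counterexamples for constant parameters live, this is the accelerated complexity up to logarithms.
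- For dimension-free guarantees over any compact set of schedules, choosing the parameters with full knowledge of the objective is no better than drawing them at random in advance (Theorem 7).

We do not obtain a dimension-free $O(1/t^2)$ rate, and we do not know the best power of $d$. The convex case is proved in Section 3. The proofs of Theorems 6 and 7 are in the supplementary material.

## 2 Problem Statement and Related Work

We minimize $f:\mathbb R^d\to\mathbb R$ using exact function values and gradients.

**Assumption 1.** *The function $f$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $w^*$. We are given $L$, a point $\bar w$ and a number $R>0$ with $\|\bar w-w^*\|\le R$.*

Write $f^*=f(w^*)$. We use the standard inequalities
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad \|\nabla f(x)\|^2\le 2L(f(x)-f^*).\tag{1}$$
Starting from a pair $w_0,w_1$, the HB iteration is
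$$w_{t+1}=w_t-\alpha_t\nabla f(w_t)+\beta_t(w_t-w_{t-1}),\qquad \alpha_t\ge0,\ \beta_t>0.\tag{2}$$
Here *adaptive* means that the scalars $\alpha_t,\beta_t$ depend on observations of $f$. There is no coordinate-wise scaling. As in He and Zhang (2026), $\beta_t$ may exceed one.

Ghadimi et al. (2015) proved an $O(1/t)$ individual rate for (2). Their analysis, like that of Tao et al. (2021), follows an auxiliary point $w_t+p_t$, where $p_t$ is a multiple of $w_t-w_{t-1}$. We use the same point. Moving along the ray on which it stays fixed is also central to He and Zhang (2026).

With a line search, (2) has the form of a nonlinear conjugate gradient method. Classical rules of this kind are not accelerated in the worst case (Nemirovsky and Yudin, 1983; Das Gupta et al., 2023). Karimi and Vavasis (2021) recover acceleration by switching to accelerated gradient steps. Our method always takes steps of the form (2).

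Two ingredients come from sampling and statistical physics.

- The iterate bounces inside a shrinking sublevel set, much as in the billiard walk (Gryazina and Polyak, 2014). At each bounce we resample the velocity component along the gradient. This is the classical thermal wall, also used in forward event-chain Monte Carlo (Michel et al., 2020).
- We weight each trajectory by the exponential of the energy it receives from these bounces, as in the fluctuation relations of Jarzynski (1997) and Crooks (1999).

Our use of these ideas requires no mixing or convergence to equilibrium.

## 3 Individual Convergence of HB with Line Search

The method keeps a point $x$, a momentum vector $p$, a level $\ell\ge f(x)$ and a scalar $Q$. For the analysis, put
$$z=x+p,\qquad E=\tfrac12\|z-w^*\|^2.$$
To initialize, draw $x$ and $z$ independently and uniformly from the ball of radius $R$ about $\bar w$, and set
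$$p=z-x,\qquad \ell=f(\bar w)+2LR^2,\qquad Q=0.\tag{3}$$
By (1), initially
$$\|x-w^*\|\le2R,\qquad \|p\|\le 2R,\qquad E\le2R^2,\qquad f(x)\le\ell\le f^*+4LR^2.\tag{4}$$

The method runs in phases. A phase has four positive parameters: an error bound $\Delta$, a radius $\rho$, a number $K$ and a variance $\theta$. They determine
$$\sigma=\frac\Delta K,\qquad \eta=\frac{\sigma}{2L\rho^2},\qquad S=\frac{2\rho^2}\Delta,\qquad h=\frac{\rho^2}4,\qquad J=\frac K\eta,\qquad \tau_n=1-(1-\eta)^n.$$

**Algorithm 1** (one phase). Set $A=0$ and repeat the following *pass*.

1. Find the largest integer $n\ge0$ with $f(x+\tau_np)\le\ell-n\eta\sigma$.
2. Set $x\leftarrow x+\tau_np$, then $p\leftarrow(1-\tau_n)p$ and $\ell\leftarrow\ell-n\eta\sigma$.
3. Let $g=\nabla f(x)$. If $g=0$, stop the method and return the minimizer $x$.
4. Compute $b=\dfrac{\ell-f(x)}{\eta\|g\|}$ and $s=\dfrac{\langle g,p\rangle+2\sigma}{\|g\|}$.
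5. Draw a scalar $s'$ from $\mathcal N(0,\theta)$ conditioned on $[b,\infty)$. Put $a=\dfrac{s+s'}{\|g\|}$ and $q=\dfrac{s'^2-s^2}2$.
6. If $Q+q>h$, end the phase with outcome *overflow*.
7. If $A+a>S$, end the phase with outcome *success*.
8. Otherwise *accept* the update: $p\leftarrow p-ag$, $A\leftarrow A+a$, $Q\leftarrow Q+q$.

Call a phase *admissible* if $K\ge16$, $\eta\le1/2$, and at its start
$$f(x)\le\ell\le f^*+\Delta,\qquad \|x-w^*\|\le\rho,\qquad Q\le h,\qquad E-Q\le h-\frac{4\rho^2}K.\tag{5}$$

The first lemma holds for every outcome of the random draws.

**Lemma 1.** *An admissible phase has the following properties.*

*(a) Throughout the phase, $f(x)\le\ell$, $Q\le h$, and $E-Q$ exceeds its initial value by at most $4\rho^2/K$. Both $x$ and $z$ stay within distance $\rho$ of $w^*$.*

*(b) The integers satisfying the inequality in line 1 form an interval containing $0$. The largest is found with $O(\log J)$ function values. The chosen integers sum to at most $J$ over the phase.*

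*(c) In line 4, $s>b\ge0$. After an accepted update, the next line search has $n\ge1$. Hence there are at most $J+1$ passes.*

*(d) If the outcome is success, then $\ell\le f^*+\Delta/2$ at the end.*

**Proof.** By (5), $E\le2h=\rho^2/2$ at the start, so (a) holds there. We prove (a)–(c) by induction over the passes.

With $y=(1-\eta)^n$,
$$f(x+\tau_np)+n\eta\sigma=f(z-yp)+\frac{\eta\sigma}{\ln(1-\eta)}\ln y.$$
The right side is convex in $y\in(0,1]$, so the integers in line 1 form an interval. It contains $0$ because $f(x)\le\ell$. The level never falls below $f^*$, so the chosen integers sum to at most $\Delta/(\eta\sigma)=J$. Bisection now gives (b).

Line 2 fixes $z$, moves $x$ toward $z$ and keeps $f(x)\le\ell$. It therefore preserves (a).

Whenever (a) holds, $\|p\|\le2\rho$. Then (1) and the choice of $\eta$ give
$$f(x+\eta p)\le f(x)+\eta\langle g,p\rangle+\eta\sigma.\tag{6}$$
After line 2, maximality of $n$ gives $f(x+\eta p)>\ell-\eta\sigma$. Using (6) and $\|g\|\le L\rho$, we obtain
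$$0\le\ell-f(x)<\eta(\langle g,p\rangle+2\sigma)\le2\eta L\rho^2+2\eta\sigma\le2\sigma.\tag{7}$$
Thus $s>b\ge0$ and $a>0$.

Let $p'=p-ag$ and $E'=\frac12\|x+p'-w^*\|^2$ be the proposed values. Since $\langle g,p\rangle=s\|g\|-2\sigma$ and $a\|g\|=s+s'$,
$$\langle g,p'\rangle+2\sigma=-s'\|g\|,\tag{8}$$
and
$$
\begin{aligned}
E'-E&=-a\langle g,x-w^*\rangle-a\langle g,p\rangle+\tfrac12a^2\|g\|^2\\
&=-a\big(\langle g,x-w^*\rangle-2\sigma\big)+q\\
&\le-a\big(f(x)-f^*-2\sigma\big)+q.
\end{aligned}\tag{9}
$$
An accepted update therefore raises $E-Q$ by at most $2\sigma a$. Lines 6 and 7 keep $Q\le h$ and $A\le S$, so the total increase is at most $2\sigma S=4\rho^2/K$. By (5), $E\le2h=\rho^2/2$ after the update, which proves (a).

For an accepted update we may now apply (6) to $p'$. With (8), it gives $f(x+\eta p')\le\ell-\eta\sigma$. This proves (c).

For (d), suppose that the phase ends in success with $\ell>f^*+\Delta/2$. The level is nonincreasing, so (7) shows that in every pass
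$$f(x)-f^*-2\sigma>\Delta/2-4\sigma\ge\Delta/4.$$
Sum (9) over the accepted updates and the final proposal. That proposal has $Q+q\le h$ and $A+a>S$. Hence
$$0\le E'\le(E-Q)_{\rm start}+(Q+q)-\frac{(A+a)\Delta}4<2h-\frac{S\Delta}4=0,$$
a contradiction. ∎

A *run* consists of the initialization (3) followed by admissible phases, subject to three conventions:

- The parameters of a phase are determined by the outcomes of the earlier phases.
- In phase $i$, the values $K_i$ and $\eta_i$, and hence $J_i$, depend only on $i$.
- After each phase, $p$ is multiplied by a fixed $\lambda\in(0,1]$, and $Q$ may be reset to zero.

Let $w_0=x-p$ and $w_1=x$ at initialization. Let $w_2,w_3,\dots$ be the points reached by the line searches with $n\ge1$.

**Lemma 2.** *The iterates of a run satisfy the HB recursion (2).*

**Proof.** On arrival at $w_t$, we have $p=c_t(w_t-w_{t-1})$ with $c_t>0$. Indeed $c_1=1$, and a move with coefficient $\tau\in(0,1)$ gives $c_t=(1-\tau)/\tau$.

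Before the next move, $p$ is multiplied by $\lambda$ some number $k\ge0$ of times. By Lemma 1(c), it then receives at most one update $-a\nabla f(w_t)$. Take $a=0$ if there is none. If the next move has coefficient $\tau'$, then (2) holds with $\alpha_t=\tau'a$ and $\beta_t=\tau'\lambda^kc_t$. ∎

The main task is to show that overflow is rare. Each update can add about $\theta$ to $Q$, so a term-by-term estimate gives only $Q\lesssim\theta t$. The next lemma replaces $t$ by $d$, up to logarithms.

Attach to the run a weight $W$, initially $1$. Multiply it by $e^{q/\theta}$ at each accepted update and by $e^{(h-Q)/\theta}$ at each overflow. Let $W_m$ be the weight after phase $m$, with $W_m=0$ if that phase is not completed. Let $V$ be the volume of a ball of radius $R$ in $\mathbb R^d$.

**Lemma 3.** *Suppose that after phase $m$ and the rescaling of $p$, the state $(x,p)$ always lies in a fixed Borel set $\Omega\subset\mathbb R^{2d}$. Then*
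$$\mathbb E[W_m]\le\frac{\operatorname{vol}(\Omega)}{V^2}\prod_{i=1}^m4(J_i+1)\,\lambda^{-d}e^{2dK_i}.$$

**Proof.** Split each move in line 2 into $n$ *grid steps*
$$(x,p,\ell)\mapsto(x+\eta p,\ (1-\eta)p,\ \ell-\eta\sigma).$$
An *address* $\omega=(j_1,o_1,\dots,j_{i-1},o_{i-1};j)$ lists the number of grid steps and the outcome of each completed phase, followed by the number $j$ of grid steps taken in the current phase. The address determines the current parameters and the level $\ell$.

By Lemma 1, on arriving at an address the method does one of three things. It takes a grid step directly, or it accepts one update and then takes a grid step, or it ends the phase or stops.

Define a measure on $\mathbb R^{2d}$ by
$$\nu_\omega(B)=\mathbb E\big[W\,\mathbf 1\{\text{the run arrives at }\omega\text{ with }(x,p)\in B\}\big],$$
where $W$ is evaluated on arrival. At the initial address its density is at most $V^{-2}$. Suppose that $\nu_\omega$ has density at most $c$. We bound the densities at the addresses that follow $\omega$. Put
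$$Z(b)=\int_b^\infty e^{-u^2/2\theta}\,du.$$

*Step 1: ending a phase.* The function
$$e^{b^2/2\theta}Z(b)=\int_0^\infty e^{-(u^2+2bu)/2\theta}\,du$$
is nonincreasing in $b$. Hence, for $b,y\ge0$,
$$\Pr\big[(s'^2-b^2)/2>y\big]=\frac{Z(\sqrt{b^2+2y})}{Z(b)}\le e^{-y/\theta}.$$
Since $s>b\ge0$, we have $q\le(s'^2-b^2)/2$. The conditional probability of overflow is therefore at most $e^{-(h-Q)/\theta}$, which cancels the factor applied to $W$. A success leaves $W$ unchanged. In both cases the state changes only by $p\mapsto\lambda p$. So each of the two addresses opening the next phase has density at most $\lambda^{-d}c$.

*Step 2: an accepted update.* Let $\nu'$ be the weighted measure of the state just after an accepted update at $\omega$. Fix $x$ with $f(x)\le\ell$ and $g=\nabla f(x)\ne0$. This also fixes $b$. If $p_\perp$ is the component of $p$ orthogonal to $g$, then
$$p=p_\perp+\Big(s-\frac{2\sigma}{\|g\|}\Big)\frac g{\|g\|},\qquad p'=p_\perp-\Big(s'+\frac{2\sigma}{\|g\|}\Big)\frac g{\|g\|}.$$
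Thus $dp=dp_\perp\,ds$ and $dp'=dp_\perp\,ds'$, and $p'$ does not depend on $s$.

Let $\varphi\ge0$ be a Borel function. Dropping the tests in lines 6 and 7, and using $s>b$, we get
$$\int\varphi\,d\nu'\le c\int dx\int dp_\perp\int_b^\infty ds\int_b^\infty ds'\ \frac{e^{-s'^2/2\theta}}{Z(b)}\,e^{(s'^2-s^2)/2\theta}\,\varphi(x,p').$$
The exponentials in $s'$ cancel, and the integral over $s$ equals $Z(b)$. The right side is therefore $c\int_O\varphi$, where
$$O=\Big\{(x,p):\ f(x)\le\ell,\ \ \langle\nabla f(x),p\rangle\le-2\sigma-\frac{\ell-f(x)}\eta\Big\}.$$
So $\nu'$ has density at most $c$ and vanishes outside $O$.

*Step 3: a grid step.* The weighted measure of the states that take a grid step from $\omega$ is at most $\nu_\omega+\nu'$. Its density is at most $2c$.

If $j\ge1$, its density is at most $c$, because $\nu_\omega(O)=0$. Indeed, a state arriving at $\omega$ then came by a grid step from the point $x^-=x-\frac\eta{1-\eta}p$, and $f(x^-)\le\ell+\eta\sigma$ by Lemma 1(b). For a state in $O$, convexity gives instead
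$$f(x^-)\ge f(x)-\frac\eta{1-\eta}\langle\nabla f(x),p\rangle\ge\ell+2\eta\sigma.$$

A grid step is linear in $(x,p)$ with determinant $(1-\eta)^d$. It therefore multiplies the density bound by $(1-\eta)^{-d}$, with an extra factor $2$ only when $j=0$.

*Step 4: summation.* Phase $i$ has at most $J_i$ grid steps, and $(1-\eta_i)^{-dJ_i}\le e^{2dK_i}$. Every address opening phase $m+1$ thus has density at most
$$V^{-2}\prod_{i=1}^m2\lambda^{-d}e^{2dK_i}.$$
There are at most $\prod_{i=1}^m2(J_i+1)$ such addresses. Integrating over $\Omega$ and summing over them proves the lemma. ∎

We also need to count the passes.

**Lemma 4.** *Suppose that in phase $i$ we have $1+4\rho^2\sqrt{2L/(\Delta\theta)}\le B_i$, where $B_i$ is deterministic. For any integer $N\ge4\sum_{i\le m}B_i$, the probability that the first $m$ phases contain at least $N$ passes is at most $e^{-N/8}$.*

**Proof.** Let $X_k=0$ if pass $k$ draws $s'<\sqrt\theta/2$. Let $X_k=1$ otherwise, including when no such draw is made. Since $b\ge0$, the conditional probability that $X_k=1$ given the past is at least $\Pr[|\mathcal N(0,1)|\ge1/2]>1/2$. By the Azuma–Hoeffding inequality,
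$$\Pr\Big[\sum_{k\le N}X_k\le N/4\Big]\le e^{-N/8}.$$

By (1), an accepted update with $X_k=1$ has $a\ge\sqrt\theta/(2\sqrt{2L\Delta})$. Since $A\le S$, a phase contains at most $4\rho^2\sqrt{2L/(\Delta\theta)}$ such updates. Only its last pass is not accepted. So if the first $m$ phases contain $N$ passes, then $\sum_{k\le N}X_k\le\sum_{i\le m}B_i\le N/4$. ∎

**Theorem 5.** *Let Assumption 1 hold, and fix any $D\ge d$. After the initialization (3), run Algorithm 1 for $m=1,2,\dots$ with*
$$\Delta_m=2^{3-m}LR^2,\qquad \rho_m=20mR,\qquad K_m=32m,\qquad \theta=R^2/D.$$
*Take $\lambda=1$, never reset $Q$, and halt if a phase overflows. The iterates satisfy (2). With probability at least $1-e^{-D}$, no phase overflows and every iterate with $t\ge2$ satisfies*
$$f(w_t)-f^*\le C\,\frac{LR^2\min\{D,t\}\ln^4t}{t^2},$$
*where $C$ is a universal constant.*

*On the same event, every accuracy $0<\epsilon\le LR^2$ is reached after*
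$$O\Big(\sqrt{DLR^2/\epsilon}\ \ln^2(2LR^2/\epsilon)\Big)$$
*gradient evaluations, each accompanied by $O(\ln(2LR^2/\epsilon))$ function evaluations.*

**Proof.** The parameters give
$$\eta_m=\frac{2^{-m}}{3200\,m^3},\qquad J_m=102400\,m^42^m,\qquad h_m=100m^2R^2,\qquad \frac{4\rho_m^2}{K_m}=50mR^2.$$

*Admissibility.* Suppose that the phases before $m$ were admissible and ended in success. The first three conditions of (5) follow from (4) and Lemma 1(a),(d). For the last one, at the start of phase $m$,
$$E-Q+\frac{4\rho_m^2}{K_m}\le2R^2+\sum_{i=1}^m50iR^2\le52m^2R^2\le h_m.$$
So every executed phase is admissible, and Lemma 2 gives (2).

*Overflow.* Since $\theta$ is constant and $Q$ is never reset, $W=e^{Q/\theta}$ until an overflow occurs. If phase $m$ overflows, then
$$W_m=e^{h_m/\theta}=e^{100Dm^2}.$$
Apply Lemma 3 with
$$\Omega=\{(x,p):\|x-w^*\|\le\rho_m,\ \|x+p-w^*\|\le\rho_m\}.$$
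The factors in that lemma satisfy
$$\frac{\operatorname{vol}(\Omega)}{V^2}=(20m)^{2d}\le e^{6dm^2},\qquad 4(J_i+1)\le e^{15i},\qquad \sum_{i\le m}2dK_i\le64dm^2.$$
Hence $\mathbb E[W_m]\le e^{85dm^2}$. By Markov's inequality, phase $m$ overflows with probability at most $e^{-15Dm^2}$.

*Number of passes.* Let $T_m$ be the number of passes in the first $m$ phases. Put
$$u_m=m^22^{m/2},\qquad N_m=\lceil3\cdot10^5u_m\sqrt D\rceil.$$
By Lemma 1(c), we always have
$$T_m\le\sum_{i\le m}(J_i+1)\le3\cdot10^5u_m^2.\tag{10}$$
If $u_m\le\sqrt D$, this already gives $T_m\le N_m$.

If $u_m>\sqrt D$, apply Lemma 4 with $B_i=1+800u_i\sqrt D$. These numbers sum to at most $3000u_m\sqrt D$, and $N_m\ge3\cdot10^5\max\{D,m\}$. Therefore
$$\Pr[T_m>N_m]\le e^{-N_m/8}\le e^{-10(D+m)}.$$

Since $\sum_m(e^{-15Dm^2}+e^{-10(D+m)})\le e^{-D}$, with probability at least $1-e^{-D}$ there is no overflow and $T_m\le N_m$ for all $m$.

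*The rate.* On this event, let $w_t$ be produced in phase $m$. Then $t-1\le T_m$ and $f(w_t)-f^*\le2^{3-m}LR^2$. From $T_m\le N_m$ and (10),
$$2^{-m}\le C'\,\frac{m^4\min\{D,t\}}{t^2}$$
for a universal $C'$. This proves the rate when $m\le2\log_2t$. Otherwise $2^{-m}<t^{-2}$, and the rate holds as well.

Finally, accuracy $\epsilon$ is reached after $m=\lceil\log_2(4LR^2/\epsilon)\rceil$ phases. They contain at most $N_m$ passes, each with one gradient and $O(\log J_m)=O(m)$ function values. ∎

Several comments on Theorem 5 are in order.

- The gain comes from Lemma 3. The estimate $Q\lesssim\theta t$ would force $\theta\approx R^2/t$ and give the rate $1/t$. The volume bound permits $\theta\approx R^2/d$ however long the run is.
- The volume bound needs an initial state with a density. This is why both $w_0$ and $w_1$ are random. Afterwards, randomness enters only through $\alpha_t$ and $\beta_t$.
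- With $D=d$, the rate improves on $O(t^{-3/2})$ once $t$ exceeds $d^2$ by a polylogarithmic factor. It does not improve on NAG, and we have not optimized the constants.

## 4 Extension to Strongly Convex Cases

Suppose that $f$ is also $\mu$-strongly convex with $\mu$ known, and let $\kappa=L/\mu$. Restarting Theorem 5 would give a linear rate, but each restart would inject new random vectors and leave the recursion (2). We avoid this by treating an overflow as a wasted phase. Lemma 3 then shows that most phases succeed.

**Algorithm 2.** Initialize by (3), set $\Delta=4LR^2$, and repeat the following.

1. Set $Q=0$ and $r=\sqrt{2\Delta/\mu}$.
2. Run Algorithm 1 with this $\Delta$ and with $\rho=8r$, $K=64$, $\theta=r^2/(64D)$.
3. Set $p\leftarrow p/32$. If the outcome was success, set $\Delta\leftarrow\Delta/2$.

**Theorem 6.** *Let Assumption 1 hold, let $f$ be $\mu$-strongly convex, and fix $D\ge d+\ln\kappa$. The iterates of Algorithm 2 satisfy (2). With probability at least $1-e^{-D}$, every iterate with $t\ge2$ satisfies*
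$$f(w_t)-f^*\le C\sqrt\kappa\,LR^2\exp\Big(-\frac{c\,t}{\sqrt{D\kappa}}\Big),$$
*where $c,C>0$ are universal constants.*

*On the same event, every accuracy $0<\epsilon\le LR^2$ is reached after $O(\sqrt{D\kappa}\,\ln(2\kappa LR^2/\epsilon))$ gradient evaluations, each accompanied by $O(\ln(2\kappa))$ function evaluations.*

We add two comments on Theorem 6.

- In every dimension $d\ge2$, the best constant parameters give the factor $1-\Theta(1/\kappa)$ (Goujaud et al., 2025; Hernanz, 2026). Restarting the schedule of He and Zhang (2026) gives complexity $O(\kappa^{2/3}\log(1/\epsilon))$. Up to logarithms, Theorem 6 improves on the first when $\kappa\gg d$ and on the second when $\kappa\gg d^3$.
- Strong convexity is used only through the growth condition $f(w)-f^*\ge\frac\mu2\|w-w^*\|^2$. No regularity of the Hessian is assumed.

## 5 The Role of the Dimension

It is natural to ask whether a better line search could remove the factor $d$. The next result reduces this to a question about predetermined schedules.

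Fix $L$, $R$, $T$ and a nonempty compact set $\Gamma\subset\mathbb R^{2T}$ of schedules $\gamma=(\alpha_t,\beta_t)_{t\le T}$. An *instance* $I=(f,\bar w)$ is a pair satisfying Assumption 1 in some finite dimension. Let $e(\gamma,I)=f(w_{T+1})-f^*$ be the error of (2) started from $w_0=w_1=\bar w$. The best dimension-free guarantee of a predetermined random schedule is
$$v(\Gamma)=\inf_\pi\sup_I\int e(\gamma,I)\,\pi(d\gamma),$$
where $\pi$ ranges over probability measures on $\Gamma$.

**Theorem 7.** *We have*
$$\sup_I\min_{\gamma\in\Gamma}e(\gamma,I)=v(\Gamma).$$
*Moreover, for every $\delta>0$ there is an instance on which, with probability at least $1-\delta$ over the initialization (3), every schedule in $\Gamma$ has error at least $v(\Gamma)-\delta$.*

Thus a dimension-free version of Theorem 5, for any rule whose parameters are bounded at each horizon, would yield a predetermined random schedule with the same rate. Adaptivity can improve the worst-case guarantee only by using a bound on the dimension.

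## 6 Conclusion

We have shown that Polyak's recursion, with a random initial pair and two scalar parameters set by a line search, attains the individual rate $\tilde O(d/t^2)$ on smooth convex functions. On strongly convex functions its complexity is $\tilde O(\sqrt{d\kappa}\log(1/\epsilon))$. The known low-dimensional failures of HB can therefore be overcome by the choice of parameters and initial pair, without changing the iteration. The analysis covers unconstrained problems with exact evaluations. The optimal dependence on $d$, and the extension to stochastic gradients, remain open.

## A Supplementary Material

### A.1 Proof for Theorem 6

In every phase of Algorithm 2,
$$\eta=\frac{2^{-14}}\kappa,\qquad J=2^{20}\kappa,\qquad h=16r^2,\qquad \frac{4\rho^2}K=4r^2,\qquad \lambda=\frac1{32}.$$

*Admissibility.* We show by induction that every phase starts with
$$f(x)\le\ell\le f^*+\Delta,\qquad \|p\|\le r.\tag{11}$$
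The first phase has $r=r_1=\sqrt{8\kappa}\,R$, so (11) follows from (4).

Given (11), strong convexity implies $\|x-w^*\|\le r$. Hence $E\le2r^2$, and (5) holds. At the end of the phase, Lemma 1(a) gives $\|p\|\le16r$, so $\|p\|\le r/2$ after rescaling. The next value of $r$ is at least $r/\sqrt2$. Together with Lemma 1(d), this proves (11) for the next phase. Lemma 2 now gives (2).

*Most phases succeed.* Since $Q$ starts each phase at zero, a phase that overflows multiplies $W$ by exactly
$$e^{h/\theta}=e^{1024D}.$$
At the end of a successful phase, Lemma 1(a) gives $E-Q\le6r^2$, so $Q\ge-6r^2$. Such a phase multiplies $W$ by
$$e^{Q/\theta}\ge e^{-384D}.$$
If $m$ phases are completed and at least half of them overflow, it follows that $W_m\ge e^{320Dm}$.

Apply Lemma 3 with $\Omega=\{(x,p):\|x-w^*\|\le r_1,\ \|p\|\le r_1\}$. Since $D\ge d+\ln\kappa$,
$$\mathbb E[W_m]\le(8\kappa)^d\big(2^{23}\kappa\cdot32^de^{128d}\big)^m\le(8\kappa)^de^{148Dm}.$$
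For $m\ge\ln(8\kappa)$ this is at most $e^{149Dm}$. By Markov's inequality, the probability that $m$ phases are completed with at least half overflowing is then at most $e^{-171Dm}$.

*Number of passes.* Let $T_m$ count the passes in the first $m$ phases, and put $N_m=\lceil2^{21}m\sqrt{D\kappa}\rceil$. If $\kappa\le D$, then $T_m\le m(J+1)\le N_m$ always. If $\kappa>D$, Lemma 4 with $B_i=1+4096\sqrt{D\kappa}$ gives
$$\Pr[T_m>N_m]\le e^{-N_m/8}\le e^{-171Dm}.$$

*The rate.* The failure probabilities above sum to less than $e^{-D}$. Outside these events, for every $m$ we have $T_m\le N_m$, and the first $m$ phases, if completed, include at least $(m-\ln(8\kappa))/2$ successes. After those phases,
$$\Delta\le4LR^2\,2^{-(m-\ln(8\kappa))/2}\le4\sqrt{8\kappa}\,LR^2\,2^{-m/2}.\tag{12}$$

If $w_t$ is produced in phase $m+1$, its error is at most the right side of (12), and $t-1\le N_{m+1}$. This gives the stated rate.

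By (12), accuracy $\epsilon$ is reached after $m=O(\ln(2\kappa LR^2/\epsilon))$ phases. They contain at most $N_m$ passes, each with one gradient and $O(\log J)=O(\ln(2\kappa))$ function values. ∎

### A.2 Proof for Theorem 7

We combine the standard direct-sum construction with a minimax theorem. Each function $e(\cdot,I)$ is continuous on $\Gamma$. These functions are uniformly bounded, because $\Gamma$ is bounded and $\|\nabla f(w)\|\le L\|w-w^*\|$.

Given instances $I_1=(f_1,\bar w_1)$ and $I_2=(f_2,\bar w_2)$ and a number $0<u<1$, define $I=(f,\bar w)$ by
$$f(x,y)=u\,f_1\Big(\frac x{\sqrt u}\Big)+(1-u)\,f_2\Big(\frac y{\sqrt{1-u}}\Big),\qquad \bar w=\big(\sqrt u\,\bar w_1,\ \sqrt{1-u}\,\bar w_2\big).$$
This instance satisfies Assumption 1 with the same $L$ and $R$. For a fixed schedule, the two blocks of its HB iterates are the iterates on $I_1$ and $I_2$, scaled by $\sqrt u$ and $\sqrt{1-u}$. Therefore
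$$e(\cdot,I)=u\,e(\cdot,I_1)+(1-u)\,e(\cdot,I_2).$$
So the functions $e(\cdot,I)$ form a convex subset $\mathcal C$ of $C(\Gamma)$.

By Sion (1958), infimum and supremum can be exchanged for a separately continuous bilinear function on two convex sets, one of which is compact. The probability measures on $\Gamma$ form a convex, weak-* compact set. Hence
$$v(\Gamma)=\inf_\pi\sup_{e\in\mathcal C}\int e\,d\pi=\sup_{e\in\mathcal C}\inf_\pi\int e\,d\pi=\sup_I\min_{\gamma\in\Gamma}e(\gamma,I).$$

For the second claim, choose an instance, of dimension $d_0$ say, with $\min_\gamma e(\gamma,I)>v(\Gamma)-\delta/2$. The final error is jointly continuous in $(\gamma,w_0,w_1)$, and $\Gamma$ is compact. So the error exceeds $v(\Gamma)-\delta$ for all $\gamma\in\Gamma$ whenever $w_0$ and $w_1$ are sufficiently close to $\bar w$.

Now pad the instance to dimension $d$ with coordinates on which $f$ does not depend. For a uniform vector in the centered ball of radius $R$ in $\mathbb R^d$, the projection on the original coordinates has mean squared norm at most $R^2d_0/d$. For large $d$, the projections of the random points $w_0$ and $w_1$ are therefore sufficiently close to $\bar w$ with probability at least $1-\delta$. ∎
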